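# MAXIMUM-ENTROPY PERTURBATIONS REMOVE THE DISAGREEMENT COEFFICIENT FROM ACTIVE LEARNING OF REGULAR MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cheap way to choose which samples to label is to add Gaussian noise to the weights of one predictor and see which predictions flip. This paper proves a label complexity guarantee for such sampling, with the noise chosen to have maximum entropy under a bound on its expected disagreement. Two families of $p$-parameter models are covered: binary linear classifiers whose disagree metric is within a constant factor of some norm, and, for sufficiently small target error $\epsilon$, smooth identifiable multi-class classifiers with a nondegenerate decision boundary. Given a known label noise condition and an empirical risk minimization oracle, the algorithm uses $\tilde O(p\log(1/\epsilon))$ labels under bounded noise and $\tilde O(p\,\epsilon^{2\alpha-2})$ under Tsybakov noise. Disagreement-based bounds for these models carry an extra factor that can be of order $p$. In the noiseless case the new bound is optimal up to logarithmic factors. By contrast, on one of the linear models, every learner that selects samples only by their least disagree metric and margin needs $\Omega(p^{3/2}\log(1/\epsilon))$ labels.

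## 1 INTRODUCTION

In pool-based active learning, the learner sees many unlabeled samples and pays for the labels it requests. Its general theory rests on committees and version spaces (Cohn et al., 1994; Freund et al., 1997; Hanneke, 2014), while practice favors uncertainty scores computed from one trained predictor. The *least disagree metric* (LDM; Anonymous; Cho et al., 2024) was proposed to connect the two. It scores a sample by the cheapest change of the predictor that flips its prediction, and it is estimated by isotropic Gaussian weight noise at several scales. That work proves consistency of the estimator but gives no bound on the number of labels. Its experiments also find that LDM must be supplemented by a diversity heuristic.

The underlying question is whether perturbing a single predictor can be as label-efficient as the best active learner. For smooth models with $p$ parameters, even the general bounds for version-space methods leave a gap. They spend about $\theta V$ labels to halve the error, where $V$ is the VC dimension and the disagreement coefficient $\theta$ can be of order $p$ (Friedman, 2009; Mahalanabis, 2011). The packing lower bound is only of order $p$.

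This paper closes that gap, up to logarithmic factors, by choosing the covariance of the perturbation. Its contributions are the following.

1. We define the *maximum-entropy perturbation* (MEP), which depends on the model and on unlabeled data. Under a local regularity condition, one batch of $\tilde O(p/\eta^2)$ samples drawn by their flip probabilities estimates all risk differences in a ball of radius $r$ to within $\eta r$, whatever the labels are (Theorem 2).
2. We obtain a batch active learner whose label bound has $p$ in place of $\theta V$ (Theorem 4). The bound holds at every accuracy for binary linear classifiers whose disagree metric is comparable to a norm. It holds for sufficiently small error for smooth, identifiable, nondegenerate multi-class models. Training uses a risk minimization oracle and a known noise condition.
3. We exhibit a linear model on which selection by exact LDM, margin or isotropic flip probability alone loses a factor of $\sqrt p$, up to logarithms, however the predictor is trained (Theorem 6).

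## 2 MAXIMUM-ENTROPY PERTURBATION (MEP)

This section defines MEP and the models considered, and then states the guarantee for one batch. All proofs are in the appendices.

### 2.1 DEFINITION OF MEP

Let $h_w(x)=\arg\max_{k\in[C]}f_k(w,x)$ for $w\in\mathbb R^p$, with ties broken by index. The learner uses a parameter set $W\subseteq\mathbb R^p$. Write
$$R(w)=\mathbb P[h_w(X)\ne Y],\qquad \rho(w,v)=\mathbb P[h_w(X)\ne h_v(X)]$$
for the risk and the disagree metric, and let $w^*$ minimize $R$ over $W$. We assume that the sets $\{(x,y):h_w(x)\neq y\}$, $w\in W$, have VC dimension at most some finite $V\ge1$. The LDM of $x$ at $\hat w$ is
$$L(\hat w,x)=\inf\{\rho(w,\hat w): w\in\mathbb R^p,\ h_w(x)\ne h_{\hat w}(x)\}.$$

Throughout, $|\cdot|$ is the Euclidean norm, $g\sim\mathcal N(0,I_p)$, and $\Phi$ is the standard normal distribution function. The symbol $\lesssim$ hides absolute constants, and suprema are assumed measurable. Let $\|\cdot\|$ be a norm approximating $\rho$, as specified in Section 2.2, with dual norm $\|\cdot\|_*$.

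**Definition 1.** The **maximum-entropy perturbation** is $Ag$, where $A$ solves the convex program
$$\max\ \log\det A\quad\text{subject to}\quad A\succ0,\quad \mathbb E\|Ag\|\le1. \tag{1}$$

This is a version of the $\ell$-position of convex geometry. Its key property is classical (Lewis, 1979; Figiel & Tomczak-Jaegermann, 1979; Pisier, 1989).

**Theorem 1.** *There is an absolute constant $c_1\ge3$ such that, with $D:=c_1p\log(p+1)$,*
$$\mathbb E\|A^{-\mathsf T}g\|_*\le D\qquad\text{and}\qquad |A^{-1}u|\le1.3D\|u\|\quad\text{for all }u. \tag{2}$$

Fix a predictor $\hat w$ and let $\hat y=h_{\hat w}(x)$. For each class $k\ne\hat y$, define the gap and gradient at $(\hat w,x)$ by
$$\gamma_k=f_{\hat y}-f_k,\qquad \phi_k=\nabla_w(f_k-f_{\hat y}).$$

**Definition 2.** The **flip distance** of $x$ is $t(x)=\min_{k\ne\hat y}\gamma_k/|A^{\mathsf T}\phi_k|$, where a ratio with $\phi_k=0$ is infinite. We write $y'$ for a minimizing class, and $\gamma,\phi$ for its gap and gradient.

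For a binary linear classifier, the noise $\sigma Ag$ flips $x$ with probability exactly $\Phi(-t(x)/\sigma)$. In general, this is the probability that $y'$ overtakes $\hat y$ in the linearized scores.

**Example.** Let $p=2p_0\ge4$, $w=(w',w'')\in\mathbb R^{p_0}\times\mathbb R^{p_0}$, and $f_2-f_1=\langle w,\xi\rangle-\xi_0$. The offset $\xi_0$ is uniform on $[-1,1]$ and independent of $\xi$. With probability $\mu$ the sample is *dense*: $\xi=(\omega,0)$, with $\omega$ uniform on the unit sphere. Otherwise it is *sparse*: $\xi=(0,e_i)$, with $i$ uniform. Set
$$\mu=\frac1{1+p_0\mathbb E|\omega_1|},\qquad \lambda=\frac{1-\mu}{2p_0},\qquad W=\{|w'|\le\tfrac14,\ \|w''\|_\infty\le\tfrac14\}.$$
Then $\rho(w+u,w)\le\|u\|:=\lambda(|u'|+\|u''\|_1)$, with equality when $w,w+u\in4W$.

Near the decision boundary, LDM equals $\lambda\gamma$ for both kinds of sample (Appendix E). Selection by LDM therefore gives the dense block a fraction $\mu\asymp p^{-1/2}$ of the labels, although it holds half of the parameters. Program (1) makes the noise on that block about $\sqrt p$ times larger, and spends half of the disagreement budget on each block.

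### 2.2 REGULAR MODELS

We call a model *regular* if it satisfies either of the following assumptions.

**Assumption 1 (linear).** There are two classes, and $f_2-f_1=\langle w,\xi(x)\rangle-\xi_0(x)$. For a given norm and a given $K\ge1$,
$$\rho(w,v)\le\|w-v\|\quad(w,v\in\mathbb R^p),\qquad \|w-w^*\|\le K\rho(w,w^*)\quad(w\in W).$$

The norm need not be Euclidean. For instance, suppose that $|\langle w,\xi\rangle|\le1$ on $W$, and that the density of $\xi_0$ given $\xi$ is at most $M$ everywhere and at least $M/K$ on $[-1,1]$. Then $\|u\|=M\,\mathbb E|\langle u,\xi\rangle|$ works for any integrable feature distribution that spans $\mathbb R^p$. The example above has $K=1$ and disagreement coefficient of order $p$.

For the second assumption, let $\Gamma_{jk}$ be the set of $x\in\mathcal X$ at which classes $j$ and $k$ both attain the largest score under $w^*$.

**Assumption 2 (smooth).**

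- (a) The scores are $C^2$ on $\mathbb R^p\times\mathbb R^d$. The input has a bounded density $\varrho$ with compact support $\mathcal X$, continuous at surface-almost every point of each $\Gamma_{jk}$.
- (b) At $w^*$, neither $\nabla_x(f_j-f_k)$ nor $\nabla_w(f_j-f_k)$ vanishes on $\Gamma_{jk}$. Three-way ties for the largest score have surface measure zero.
- (c) For $w\in W$, $\rho(w,w^*)\to0$ implies $w\to w^*$. The following seminorm, with gradients taken at $w^*$, is a norm:
$$\|u\|_\Gamma=\sum_{j<k}\int_{\Gamma_{jk}}\frac{|\langle\nabla_w(f_j-f_k),u\rangle|}{|\nabla_x(f_j-f_k)|}\,\varrho\,dS.$$

These are multi-class conditions of the kind introduced by Friedman (2009). They allow every layer of a network with smooth activations to be perturbed, provided the network is identifiable and nondegenerate once its symmetries are fixed. The condition on $\nabla_w$ in (b) is automatic when the output layer has trainable biases.

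### 2.3 EMPIRICAL RISK FROM FLIPPED SAMPLES

Fix $\hat w$ and a radius $r>0$, and put $J=\lceil\log_2(4D)\rceil$. The query probability mixes the flip probabilities at $J+1$ noise levels:
$$q(x)=\mathbb I[t(x)\le2^Jr]\sum_{l=0}^J2^{-l}\,\Phi\!\left(-\frac{t(x)}{2^lr}\right)\le1. \tag{3}$$
Draw a pool of $m$ i.i.d. samples, and query the $i$th independently with probability $q(X_i)$. With $Q_i$ the query indicator and $0/0=0$, define
$$\hat R(w)=\frac1m\sum_{i=1}^m\frac{Q_i}{q(X_i)}\,\mathbb I[h_w(X_i)\ne Y_i]. \tag{4}$$

Both kinds of model are analyzed through the normalized linear score
$$z_u(x)=\frac{\langle\phi,u\rangle-\gamma}{\max\{\gamma,\ r|A^{\mathsf T}\phi|\}},$$
which we set to $-1$ when $\phi=0$.

**Definition 3.** Let $\zeta=1/(8V)$. The pair $(\hat w,r)$ is **admissible** if there is a set $G$ with $\mathbb P[X\in G]\le\zeta r$ such that the following hold for all $\|u\|\le r$.

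- (A1) $\mathbb Eq(X)\le2(J+1)r$.
- (A2) $\mathbb P[z_u\ge-\frac12]\le10r$, and $\mathbb P[|z_u|\le s]\le10sr$ for all $s\in[\zeta,\frac12]$.
- (A3) If $t(x)>2^Jr$, then $h_{\hat w+u}(x)=\hat y$. For $x\notin G$, the label $h_{\hat w+u}(x)$ is $y'$ when $z_u(x)>\zeta$ and is $\hat y$ when $z_u(x)<-\zeta$.

**Theorem 2.** *There is an absolute constant $c_2$ with the following property. Let $(\hat w,r)$ be admissible, let $\eta,\delta\in(0,1)$, and suppose that*
$$mr\ge c_2D\eta^{-2}\big(\log^5(D/\eta)+\log(1/\delta)\big). \tag{5}$$
*Then, for any law of $Y$ given $X$, with probability at least $1-\delta$ at most $4(J+1)mr$ labels are queried and*
$$\sup_{w\in W,\ \|w-\hat w\|\le r}\big|\hat R(w)-\hat R(\hat w)-R(w)+R(\hat w)\big|\le\eta r.$$

Importance weights can be as large as order $D$, so a VC bound would require about $DV$ labels. The saving comes from a cancellation. Samples with $t(x)\approx Tr$ have weight about $T$. By Theorem 1, the scores that the ball induces on those samples have entropy only about $D/T$ at constant resolution.

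**Proposition 3.** *(a) Under Assumption 1, every pair $(\hat w,r)$ is admissible.*

*(b) Under Assumption 2, there are a neighborhood $O$ of $w^*$ and $\bar r>0$ such that, for every norm with $\|\cdot\|_\Gamma\le\|\cdot\|\le2\|\cdot\|_\Gamma$, all pairs in $O\times(0,\bar r]$ are admissible, and $\|w-v\|\le3\rho(w,v)$ for $w,v\in O$.*

## 3 MEP-BASED ACTIVE LEARNING

This section iterates the batch of Section 2.3, halving the excess risk in each round.

### 3.1 ALGORITHM FOR MEP SAMPLING

The label noise is described by a known function $\psi$ such that
$$\rho(w,w^*)\le\psi\big(R(w)-R(w^*)\big)\qquad(w\in W). \tag{6}$$
We require that $\psi$ is nondecreasing, and that $\psi(e)/e$ is nonincreasing and at least $1$ on $(0,1]$. The Bayes classifier need not belong to the model.

**Algorithm 1: MEP Sampling (MEP-S)**

*Input:* a norm, $K$, $\psi$, an initial predictor $w_0\in W$ with excess risk at most $\epsilon_0$, a target $\epsilon$, and a confidence parameter $\delta$.

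*Procedure:* Compute $A$ from (1) and set $I=\lceil\log_2(\epsilon_0/\epsilon)\rceil$. For $i=0,\dots,I-1$:

1. Set $\epsilon_i=2^{-i}\epsilon_0$, $r_i=K\psi(\epsilon_i)$ and $\eta_i=\epsilon_i/(4r_i)$.
2. Draw a fresh pool of the smallest size $m_i$ satisfying (5) for $r_i$, $\eta_i$ and $\delta/(2I)$.
3. Query according to (3), with $\hat w=w_i$ and $r=r_i$.
4. Let $w_{i+1}$ minimize (4) over $\{w\in W:\|w-w_i\|\le r_i\}$.

*Return:* $w_I$.

Under Assumption 1, take any $w_0\in W$ and $\epsilon_0=1$.

Under Assumption 2, take $K=3$ and $\epsilon_0=(\log(1/\epsilon))^{-1/3}$. Obtain $w_0$ by empirical risk minimization on $O((V+\log(1/\delta))/\epsilon_0^2)$ random labeled samples. With gaps and gradients computed at $w_0$, use
$$\|u\|=\frac3{4\epsilon_0}\,\mathbb E\sum_{k\ne\hat y}\mathbb I[\gamma_k\le\epsilon_0]\,|\langle\phi_k,u\rangle|. \tag{7}$$
This expectation involves no labels, and we treat the input distribution as known when computing it.

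### 3.2 LABEL COMPLEXITY

**Theorem 4.** *Let $\epsilon,\delta\in(0,\frac12)$ and assume (6). Suppose that either*

*(a) Assumption 1 holds; or*

*(b) Assumption 2 holds, $\psi(e)\to0$ as $e\to0$, and $\epsilon$ is below a positive threshold depending on the model, the input distribution, $w^*$ and $\psi$.*

*Put*
$$\kappa=\frac{K\psi(\epsilon)}\epsilon,\qquad \mathsf L=\log^2(2p)\left(\log^5(2p\kappa)+\log\frac{\log(4/\epsilon)}\delta\right).$$
*With probability at least $1-\delta$, MEP-S returns a predictor with excess risk at most $\epsilon$ using*
$$O\big(p\,\kappa^2\,\mathsf L\log(1/\epsilon)\big)\ \text{labels},\qquad O(p\,\kappa\,\mathsf L/\epsilon)\ \text{pool samples},\qquad O(\log(1/\epsilon))\ \text{trainings}.$$
*The constants are absolute, and the counts include the initial labeled sample.*

Table 1 specializes the bound. For $K=O(1)$, the pool is also no larger than the usual passive sample size $V\psi(\epsilon)/\epsilon^2$ with $V$ replaced by $p$, up to logarithmic factors.

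**Table 1:** Label bounds with the remaining logarithmic factors omitted. The disagreement-based bounds are from Hanneke (2014), and $R^*=R(w^*)$.

| Noise | $\psi(e)$ | Disagreement-based | MEP-S |
|---|---|---|---|
| None ($a=1$) or bounded | $ae$ | $\theta Va^2\log\frac1\epsilon$ | $pK^2a^2\log\frac1\epsilon$ |
| Tsybakov, $0<\alpha<1$ | $ae^\alpha$ | $\theta Va^2\epsilon^{2\alpha-2}$ | $pK^2a^2\epsilon^{2\alpha-2}$ |
| Agnostic (Assumption 1 only) | $e+2R^*$ | $\theta V(1+R^*/\epsilon)^2$ | $pK^2(1+R^*/\epsilon)^2$ |

## 4 COMPARING MEP-S TO OTHER ALGORITHMS

This section compares Theorem 4 with lower bounds, first for all learners and then for learners based on LDM.

### 4.1 ARBITRARY ACTIVE LEARNERS

The following is the usual packing bound (Kulkarni et al., 1993), combined with Fano's inequality.

**Proposition 5.** *Suppose that $W$ contains a ball of radius $r_0$ on which $\|w-v\|\le K\rho(w,v)$. For a target $w$ in this ball, let the label be $h_w(x)$ with probability $1/a$ and uniform otherwise. A learner that reaches excess risk $\epsilon$ with probability at least $\frac12$ for every such target needs at least*
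$$\frac{\frac p2\log\frac{r_0}{3Ka\epsilon}-\log2}{\log(1+(C-1)/a^2)}$$
*labels.*

By Proposition 3(b), this applies to every smooth regular model with $w^*$ in the interior of $W$. On each such model, for small $\epsilon$, MEP-S is therefore locally minimax optimal up to logarithmic factors for noiseless labels, and for bounded noise with two classes. Under Tsybakov noise, the exponent of $\epsilon$ cannot be improved even for thresholds (Castro & Nowak, 2008). We do not prove a matching lower bound in $p$ for that case.

### 4.2 LEARNERS BASED ON LDM OR MARGIN

Call a learner *score-only* if it works as follows. In each round it chooses any $\hat w\in W$ and draws a fresh pool of any size. It sees only $L(\hat w,x)$ and the margin $\gamma(x)$ of each pool sample, and it queries adaptively. Queried samples are revealed in full, and training is unrestricted.

**Theorem 6.** *In the example of Section 2.1 with noiseless labels, let $\epsilon\le(24p)^{-2}$. A score-only learner that reaches error $\epsilon$ with probability at least $\frac12$ for every target in $W$ needs $\Omega(p^{3/2}\log(1/\epsilon))$ labels.*

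MEP-S uses $\tilde O(p\log(1/\epsilon))$ labels on this instance. Since $|\xi|=1$, predictive entropy and isotropic flip probability are functions of $\gamma$, so the lower bound covers them too. It does not cover the full LDM-S algorithm, whose diversity step inspects features. Rather, it shows that some information beyond LDM and margin is necessary. Theorem 4 shows that, for regular models, the noise covariance can supply that information while samples are still selected independently.

## 5 RELATED WORK

*Disagreement-based* methods have label bounds proportional to $\theta V$ (Hanneke, 2014). For smooth classes, Friedman (2009) bounded the limiting coefficient by $O(p^{3/2})$. Mahalanabis (2011) improved this to the tight order $p$. Zhang & Chaudhuri (2014) replace $\theta$ by a smaller quantity, which is still of order $p$ for $p$ separate thresholds. Hanneke (2025) removes such factors from the leading agnostic term for all VC classes. A complexity factor remains in his lower-order term, which dominates when noise is low.

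*Margin-based* methods have nearly linear dependence on dimension for halfspaces under uniform and log-concave distributions, where the geometry is Euclidean (Balcan et al., 2007; Balcan & Long, 2013). *Committee* and *splitting* methods can also achieve this with sequential noiseless queries, under information-gain or splitting conditions (Freund et al., 1997; Dasgupta, 2005). Sharma (2026) obtains it for noiseless halfspaces under much weaker distributional assumptions, but with no uniform bound on the pool size. With polynomial pools some restriction is necessary, even for Gaussian inputs (Diakonikolas et al., 2024).

*Design-based* methods are closest to ours. Importance weighting is due to Beygelzimer et al. (2009). Ailon et al. (2014) estimate risk differences around a pivot by sampling at several scales, with a general cost proportional to $\theta V$. Katz-Samuels et al. (2021) express label complexity through an optimized Gaussian width and bound it in terms of $\theta V$. Theorem 2 supplies an explicit design that costs $\tilde O(p)$ for regular models. Gentile et al. (2022) analyze batch designs under a correctly specified label model, which we do not assume.

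*Subspace sampling* provides our geometric tools. The quantity $1/L(\hat w,x)$ is a sensitivity in the sense of Langberg & Schulman (2010). For norms of $L_1$ type, MEP corresponds to Lewis weights (Cohen & Peng, 2015). Lemma 7 is the entropy argument of Bourgain et al. (1989). Theorem 6 parallels the known gap between sensitivity sampling and optimal sampling for $\ell_1$ subspaces (Woodruff & Yasuda, 2023; Munteanu & Omlor, 2024). The new steps here are the treatment of the discontinuous zero-one loss with arbitrary labels, and its extension to nonlinear multi-class models.

## 6 CONCLUSION

For regular models, sampling by flip probability around a single predictor removes the disagreement coefficient from the label bound, provided the noise has maximum entropy. Selection by LDM and margin alone cannot match this guarantee.

The result has limits. MEP-S needs the noise condition and, in general, a weighted zero-one minimization oracle. The accuracy threshold for smooth models is not quantified. Assumption 2 excludes overparameterized networks and nonsmooth hidden layers. No experiments are reported.

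## REFERENCES

N. Ailon, R. Begleiter, and E. Ezra. Active learning using smooth relative regret approximations with applications. JMLR, 15, 2014.

Anonymous. Least disagree metric-based active learning. Manuscript under double-blind review.

M.-F. Balcan, A. Broder, and T. Zhang. Margin based active learning. COLT, 2007.

M.-F. Balcan and P. Long. Active and passive learning of linear separators under log-concave distributions. COLT, 2013.

A. Beygelzimer, S. Dasgupta, and J. Langford. Importance weighted active learning. ICML, 2009.

J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. Acta Mathematica, 162, 1989.

O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. Comptes Rendus Mathématique, 334, 2002.

R. Castro and R. Nowak. Minimax bounds for active learning. IEEE Transactions on Information Theory, 54, 2008.

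S. J. Cho, G. Kim, J. Lee, J. Shin, and C. D. Yoo. Querying easily flip-flopped samples for deep active learning. ICLR, 2024.

M. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. STOC, 2015.

D. Cohn, L. Atlas, and R. Ladner. Improving generalization with active learning. Machine Learning, 15, 1994.

S. Dasgupta. Coarse sample complexity bounds for active learning. NeurIPS, 2005.

I. Diakonikolas, D. Kane, and M. Ma. Active learning of general halfspaces: Label queries vs membership queries. NeurIPS, 2024.

T. Figiel and N. Tomczak-Jaegermann. Projections onto Hilbertian subspaces of Banach spaces. Israel Journal of Mathematics, 33, 1979.

Y. Freund, H. S. Seung, E. Shamir, and N. Tishby. Selective sampling using the query by committee algorithm. Machine Learning, 28, 1997.

E. Friedman. Active learning for smooth problems. COLT, 2009.

C. Gentile, Z. Wang, and T. Zhang. Fast rates in pool-based batch active learning. arXiv:2202.05448, 2022.

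S. Hanneke. Theory of disagreement-based active learning. Foundations and Trends in Machine Learning, 7, 2014.

S. Hanneke. Agnostic active learning is always better than passive learning. NeurIPS, 2025.

J. Katz-Samuels, J. Zhang, L. Jain, and K. Jamieson. Improved algorithms for agnostic pool-based active classification. ICML, 2021.

S. Kulkarni, S. Mitter, and J. Tsitsiklis. Active learning using arbitrary binary valued queries. Machine Learning, 11, 1993.

M. Langberg and L. Schulman. Universal $\epsilon$-approximators for integrals. SODA, 2010.

M. Ledoux and M. Talagrand. Probability in Banach Spaces. Springer, 1991.

D. R. Lewis. Ellipsoids defined by Banach ideal norms. Mathematika, 26, 1979.

S. Mahalanabis. A note on active learning for smooth problems. arXiv:1103.3095, 2011.

A. Munteanu and S. Omlor. Optimal bounds for $\ell_p$ sensitivity sampling via $\ell_2$ augmentation. ICML, 2024.

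G. Pisier. The Volume of Convex Bodies and Banach Space Geometry. Cambridge University Press, 1989.

D. Sharma. When can unlabeled data pools replace membership queries? arXiv:2610.41001, 2026.

D. Woodruff and T. Yasuda. Sharper bounds for $\ell_p$ sensitivity sampling. ICML, 2023.

C. Zhang and K. Chaudhuri. Beyond disagreement-based agnostic active learning. NeurIPS, 2014.

## A PROOF OF THEOREM 1

We use Pisier's inequality (Pisier, 1989, Theorem 2.5, combined with John's theorem). For any norm on $\mathbb R^p$ and any square-integrable $F:\mathbb R^p\to\mathbb R^p$, the matrix $M=\mathbb E[F(g)g^{\mathsf T}]$ satisfies
$$(\mathbb E\|Mg\|^2)^{1/2}\lesssim\log(p+1)\,(\mathbb E\|F(g)\|^2)^{1/2}.$$

The maximum in (1) exists by compactness. By polar decomposition and rotation invariance of $g$, the matrix $A$ maximizes $|\det|$ among all matrices $M$ with $\mathbb E\|Mg\|\le1$. Hence, for every $M$ and $s>0$,
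$$\det(A+sM)\le(1+s\,\mathbb E\|Mg\|)^p\det A.$$
Differentiating at $s=0$ gives $\operatorname{tr}(A^{-1}M)\le p\,\mathbb E\|Mg\|$.

Choose $F$ with $\|F(g)\|\le1$ and $\langle A^{-\mathsf T}g,F(g)\rangle=\|A^{-\mathsf T}g\|_*$, and take the corresponding $M$. Then
$$\mathbb E\|A^{-\mathsf T}g\|_*=\operatorname{tr}(A^{-1}M)\lesssim p\log(p+1).$$
The second claim follows from $\sqrt{2/\pi}\,|A^{-1}u|=\mathbb E|\langle A^{-\mathsf T}g,u\rangle|\le D\|u\|$. □

## B PROOF OF THEOREM 2

Put $n=mr$, $\Lambda=\log n$ and $U=\{u:\|u\|\le r\}$. For $c_2$ large, (5) gives $n\ge D$ and $D\Lambda/n\le1/64$. Define
$$\ell_u(x,y)=\mathbb I[h_{\hat w+u}(x)\ne y]-\mathbb I[h_{\hat w}(x)\ne y].$$
Suprema involving $\ell_u$ range over $u\in U$ with $\hat w+u\in W$. By (A3), $\ell_u$ vanishes outside the shells
$$S_0=\{t\le r\},\qquad S_j=\{2^{j-1}r<t\le2^jr\}\quad(1\le j\le J).$$

Fix a shell $S_j$ and write $T=2^j<8D$. On this shell,
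$$\frac1{7T}\le q\le\frac2T. \tag{8}$$
The lower bound comes from the term $l=j$ in (3), since $\Phi(-1)>1/7$. For the upper bound, the terms $l\ge j$ sum to at most $1/T$, and the others to at most $T^{-1}\sum_{i\ge1}2^i\Phi(-2^{i-1})<1/T$.

### B.1 ENTROPY OF A SHELL

**Lemma 7.** *For any $N$ points $x_i\in S_j$ and any $s>0$, there is a net in $U$ of log-cardinality $\lesssim D\log(e+N)/(Ts)$ such that each $u\in U$ has a net point $v$ with $\max_i|z_u(x_i)-z_v(x_i)|\le s$.*

*Proof.* We use the Sudakov and dual Sudakov inequalities (Ledoux & Talagrand, 1991, Section 3.3). With $\mathcal N$ denoting covering numbers and $B_2$ the Euclidean unit ball, they state that, for every bounded set $E$, seminorm $\|\cdot\|'$ and $\sigma>0$,
$$\log\mathcal N(E,|\cdot|,\sigma)\lesssim\frac{(\mathbb E\sup_{y\in E}\langle g,y\rangle)^2}{\sigma^2},\qquad \log\mathcal N(B_2,\|\cdot\|',\sigma)\lesssim\frac{(\mathbb E\|g\|')^2}{\sigma^2}.$$

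In the coordinates $y=A^{-1}u/r$, the function $z_u(x_i)$ is affine, with gradient $b_i$ of length $r/\max\{t(x_i),r\}\le2/T$. So the seminorm $\|y\|'=\max_i|\langle b_i,y\rangle|$ satisfies $\mathbb E\|g\|'\lesssim\sqrt{\log(e+N)}/T$. By (2), the set $E=A^{-1}U/r$ has Gaussian width at most $D$.

Cover $E$ by Euclidean balls of radius $\sigma$, and cover each of these by $\|\cdot\|'$-balls of radius $s/2$. The logarithm of the total number is
$$\lesssim\frac{D^2}{\sigma^2}+\frac{\sigma^2\log(e+N)}{T^2s^2}.$$
Take $\sigma^2=DTs$, and choose one point of $E$ in each ball that meets $E$. □

Draw an independent ghost pool, with its own query indicators. Let $\mathcal I$ and $\mathcal I'$ index the queried points of $S_j$ in the real and ghost pools, and put $N=|\mathcal I|+|\mathcal I'|$. Apply Lemma 7 to these $N$ points, regarded as an unordered collection. Write
$$H(s)=\frac{cD\log(e+N)}{Ts}$$
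for the resulting bound, with an absolute constant $c\ge8$. Then $H(s)\ge1$ for $s\le1$. By (A1) and Jensen's inequality,
$$\mathbb EH(s)\lesssim\frac{D\Lambda}{Ts}. \tag{9}$$

### B.2 SAMPLES NEAR A DECISION BOUNDARY

Define
$$M(s)=\sup_{u\in U}\#\{i\in\mathcal I:|z_u(X_i)|\le s\},\qquad M_+=\sup_{u\in U}\#\{i\in\mathcal I:z_u(X_i)\ge0\},$$
and let $s_*=\max\{\zeta,\sqrt{D\Lambda/n}\}\le\frac18$.

**Lemma 8.** *We have $\mathbb EM_+\lesssim n/T$, and $\mathbb EM(s)\lesssim ns/T$ for $s\in[s_*,\frac18]$.*

*Proof.* Let $M_u(s)$ be the count in the definition of $M(s)$, and $M'_u(s)$ its ghost counterpart. By (8) and (A2), $\mathbb EM'_u(3s)\le60ns/T$. Jensen's inequality gives
$$\mathbb EM(s)\le\frac{120ns}T+\mathbb E\sup_u\,[M_u(s)-2M'_u(3s)].$$
If $v$ is the net point of $u$ at scale $s$, the bracket is at most $M_v(2s)-2M'_v(2s)$.

Condition on the unordered pairs formed by the $i$th real and $i$th ghost observations. The net is then fixed, and the orders within the pairs are independent and uniform. For fixed $v$, each pair contributes either $0$, or $-1$, or a fair choice between $1$ and $-2$. Since $(e^{0.4}+e^{-0.8})/2<1$, the conditional expectation of $\exp(0.4[M_v(2s)-2M'_v(2s)])$ is at most $1$. The expected maximum over the net is therefore at most $2.5H(s)$. Now use (9) and $D\Lambda/s\le ns$.

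For $M_+$, repeat the argument with a net at scale $\frac14$ and the events $z_u\ge0$, $z_v\ge-\frac14$ and $z_u\ge-\frac12$, using the first part of (A2). □

### B.3 CHAINING

Let $\varepsilon_i$ be independent random signs. By symmetrization, the expected uniform deviation contributed by $S_j$ is at most
$$\frac{14T}m\,\mathbb E\sup_u\Big|\sum_{i\in\mathcal I}\varepsilon_ia_i(u)\Big|,\qquad a_i(u)=\frac{\ell_u(X_i,Y_i)}{7Tq(X_i)}\in[-1,1]. \tag{10}$$

Put $s_l=2^{-l}$, and let $l_*\ge3$ be the largest integer with $s_{l_*}\ge s_*$. Let $v_l$ be the net point of $u$ at scale $s_l$. Define
$$\beta_i=\frac{\mathbb I[y'(X_i)\ne Y_i]-\mathbb I[\hat y(X_i)\ne Y_i]}{7Tq(X_i)},\qquad F_{l,i}=\beta_i\,\mathbb I[z_{v_l}(X_i)>0],$$
and decompose
$$a(u)=F_3+\sum_{l=4}^{l_*}(F_l-F_{l-1})+\big(a(u)-F_{l_*}\big).$$

We claim that each term has expected Rademacher supremum $\lesssim\sqrt{nD\Lambda}/T$. We use the finite-class bound: if $H\ge1$, then $e^H$ vectors with entries in $[-2,2]$ and supports of size at most $M$ have expected Rademacher supremum $\lesssim\sqrt{MH}$. Expectations over the pools are then taken by Cauchy–Schwarz, using (9) and Lemma 8.

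*First term.* There are at most $e^{H(1/8)}$ vectors $F_3$, each with support size at most $M_+$. This gives the claim.

*Middle terms.* If $F_{l,i}\ne F_{l-1,i}$, then $|z_u(X_i)|\le s_{l-1}$. So there are at most $e^{2H(s_l)}$ differences, each with support size at most $M(s_{l-1})$. Their contribution is
$$\lesssim\sqrt{\frac{ns_l}T\cdot\frac{D\Lambda}{Ts_l}}=\frac{\sqrt{nD\Lambda}}T.$$

*Last term.* Since $s_{l_*}\ge\zeta$, condition (A3) shows that its $i$th entry vanishes unless $|z_u(X_i)|\le s_{l_*}$ or $X_i\in G$. Its support therefore has size at most
$$\bar M=M(s_{l_*})+\#\{i\in\mathcal I:X_i\in G\},\qquad\text{where}\quad \mathbb E\bar M\lesssim ns_*/T.$$
If $s_*=\sqrt{D\Lambda/n}$, bounding the Rademacher sum by $2\bar M$ proves the claim. Otherwise $s_{l_*}<2\zeta=1/(4V)$, so $V\log(N+1)\le H(s_{l_*})$. By Sauer's lemma, $a(u)$ takes at most $(N+1)^V$ values. The last term thus takes at most $e^{2H(s_{l_*})}$ values, and the calculation for the middle terms applies.

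There are $l_*\lesssim\Lambda$ terms and $J+1\lesssim\Lambda$ shells. Let $Z$ be the supremum in Theorem 2. Summing (10) over the shells gives
$$\mathbb EZ\lesssim\frac{\Lambda^2\sqrt{nD\Lambda}}m=r\sqrt{\frac{D\log^5n}n}.$$

### B.4 CONCENTRATION

Talagrand's inequality (Bousquet, 2002) implies the following for functions bounded by $B$ with variances at most $\sigma^2$. With probability at least $1-e^{-\tau}$, their uniform deviation $Z$ on $m$ samples satisfies
$$Z\lesssim\mathbb EZ+\sigma\sqrt{\tau/m}+B\tau/m.$$

By (8), the functions $Q\ell_u/q$ are bounded by $56D$. By (A2) and (A3), $\mathbb P[\ell_u\ne0]\le11r$, so their variances are $\lesssim Dr$. Taking $\tau=\log(2/\delta)$, with probability at least $1-\delta/2$,
$$\frac Zr\lesssim\sqrt{\frac{D\log^5n}n}+\sqrt{\frac{D\tau}n}+\frac{D\tau}n.$$
For $c_2$ large, (5) now gives $Z\le\eta r$.

The number of queries is binomial with mean at most $2(J+1)n$. By Chernoff's bound, it exceeds $4(J+1)n$ with probability at most $e^{-2n/3}\le\delta/2$. □

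## C PROOF OF PROPOSITION 3

### C.1 LINEAR MODELS

The linearization is exact. If $t(x)>2^Jr\ge4Dr$ and $\phi\ne0$, then (2) gives $|\langle\phi,u\rangle|\le1.3Dr|A^{\mathsf T}\phi|<\gamma/2$. Points with $\phi=0$ never change label. So (A3) holds with $G=\emptyset$.

For (A1),
$$\mathbb Eq\le\sum_{l=0}^J2^{-l}\,\mathbb E\rho(\hat w+2^lrAg,\hat w)\le(J+1)r.$$

For (A2), first consider points with $t\le r$. The noise $rAg$ flips each of them with probability at least $1/7$, so their mass is at most $7r$. If also $|z_u|\le s$, then adding $srAg$ to $\hat w+u$ flips the point with probability at least $1/7$. Such points therefore have mass at most $7sr$.

Now consider points with $t>r$ and $\phi\ne0$, where $z_u=\langle\phi,u\rangle/\gamma-1$. Those with $z_u\ge-\frac12$ are flipped by the displacement $bu$ for every $b>2$, so their mass is at most $2r$. Those with $|z_u|\le s$ are labeled differently by $\hat w+u/(1+s')$ and $\hat w+u/(1-s')$ for every $s'\in(s,1)$. Their mass is at most $2sr/(1-s^2)\le3sr$. Adding the two cases proves (A2). □

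### C.2 SMOOTH MODELS

For each ordered pair $j\neq k$, push forward the measure $\varrho\,dS/|\nabla_x(f_j-f_k)|$ on $\Gamma_{jk}$ by the map $x\mapsto\nabla_w(f_k-f_j)(w^*,x)$. Let $\nu$ be the sum of these measures. It is finite and symmetric, gives no mass to $0$, and satisfies
$$\int\langle\phi,u\rangle_+\,d\nu=\|u\|_\Gamma,\qquad \int|A^{\mathsf T}\phi|\,d\nu=\sqrt{2\pi}\;\mathbb E\|Ag\|_\Gamma. \tag{11}$$
For parameters near $w^*$, all gradients $\phi_k$ lie in a fixed bounded set. We restrict the variable $\phi$ to that set.

**Lemma 9.** *Let $w_n\to w^*$ and $0<r_n\to0$, and compute $\hat y,\gamma_k,\phi_k$ at $w_n$. Let $F_n(\tau,\phi)$ be uniformly bounded and vanish for $\tau>B$. Suppose that, for $(d\tau\otimes\nu)$-almost every $(\tau,\phi)$, we have $F_n(\tau,\phi^{(n)})\to F(\tau,\phi)$ whenever $\phi^{(n)}\to\phi$. Then*
$$\frac1{r_n}\,\mathbb E\sum_{k\ne\hat y}F_n(\gamma_k/r_n,\phi_k)\longrightarrow\int\!\!\int_0^\infty F(\tau,\phi)\,d\tau\,d\nu.$$
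*Moreover, the probability that two different classes $k\ne\hat y$ have $\gamma_k\le Br_n$ is $o(r_n)$.*

*Proof.* Consider the contribution of $\hat y=j$ and a fixed class $k$. By compactness, the contributing points eventually lie in any given neighborhood of $\Gamma_{jk}$.

By Assumption 2(b) and the implicit function theorem, finitely many open sets cover $\Gamma_{jk}$ such that, on each set, one coordinate of $x$ can be replaced by $(f_j-f_k)(w,x)$ for all $w$ near $w^*$. The inverse map and its Jacobian depend continuously on $w$. Use a partition of unity, and substitute $(f_j-f_k)(w_n,x)=r_n\tau$. This cancels the factor $1/r_n$ and leaves a bounded integrand on a bounded domain.

Fix $\tau>0$ and the remaining coordinates. Then $x$ converges to a point $x_*$ at which $f_j=f_k$ under $w^*$. If $x_*\notin\Gamma_{jk}$, then $x_*$ is outside the support or another class has a strictly larger score, so the integrand is eventually zero. At almost every $x_*\in\Gamma_{jk}$, the density is continuous and all other classes have strictly smaller scores, so eventually $\hat y=j$. The limiting Jacobian gives $dS/|\nabla_x(f_j-f_k)|$. Dominated convergence proves the first claim.

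For the second claim, take $F_n=\mathbb I[\tau\le B]$ and insert the indicator that a third class has gap at most $Br_n$. That indicator tends to zero almost everywhere. □

The matrices $A$ associated with the norms in Proposition 3(b) lie in a compact set of invertible matrices. Indeed, $\mathbb E\|Ag\|_\Gamma\le1$ and $|A^{-1}u|\le2.6D\|u\|_\Gamma$.

*Conditions (A1) and (A2).* Suppose that one of them fails along $w_n\to w^*$ and $r_n\to0$, with matrices $A_n$, displacements $u_n$ and widths $s_n$. Pass to a subsequence along which $A_n\to A$, $u_n/r_n\to v$ and $s_n\to s\in[\zeta,\frac12]$. Then $\|v\|_\Gamma\le1$. With $\sigma=|A^{\mathsf T}\phi|$, equation (11) gives $\int\sigma\,d\nu\le\sqrt{2\pi}$.

Bound the term for $y'$ by the sum over all $k\ne\hat y$, and apply Lemma 9. This gives
$$\limsup\frac{\mathbb Eq}{r_n}\le\sum_{l=0}^J2^{-l}\int\!\!\int_0^\infty\Phi\Big(-\frac\tau{2^l\sigma}\Big)d\tau\,d\nu\le J+1.$$

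The limiting normalized score is $z=(\langle\phi,v\rangle-\tau)/\max\{\tau,\sigma\}$. For fixed $\phi\ne0$, it takes each value above $-1$ at only finitely many $\tau$, so Lemma 9 applies to the indicators in (A2). Splitting at $\tau=\sigma$ shows that
$$\operatorname{Leb}\{\tau\ge0:z\ge-\tfrac12\}\le\sigma+2\langle\phi,v\rangle_+,\qquad \operatorname{Leb}\{\tau\ge0:|z|\le s\}\le2s\sigma+3s\langle\phi,v\rangle_+.$$
The $\nu$-integrals of the right sides are less than $5$ and $9s$. So (A1) and (A2) hold for large $n$, a contradiction.

*Condition (A3).* Uniformly in $x\in\mathcal X$, in $\hat w$ near $w^*$, and in $\|u\|\le r$,
$$(f_k-f_{\hat y})(\hat w+u,x)=\langle\phi_k,u\rangle-\gamma_k+O(r^2). \tag{12}$$
Call a class $k\ne\hat y$ *close* if $\gamma_k\le Br$. Choose the constant $B$ so that only close classes can replace $\hat y$, and so that $\gamma_k\le2^Jr|A^{\mathsf T}\phi_k|$ implies that $k$ is close. By Assumption 2(b) and compactness, close classes satisfy $|A^{\mathsf T}\phi_k|\ge c_0>0$ once $\hat w$ is near $w^*$ and $r$ is small.

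If $k$ replaces $\hat y$, then (2) and (12) give
$$t(x)\le1.3Dr+O(r^2)\le2^Jr.$$
So points with $t>2^Jr$ keep their label. They also have $z_u<-\frac12$, as in Appendix C.1.

Let $G$ be the set of points with at least two close classes. By Lemma 9, $\mathbb P[X\in G]\le\zeta r$ for $\hat w$ near $w^*$ and $r$ small. If $x\notin G$ and $t(x)\le2^Jr$, then $y'$ is the only close class. The denominator of $z_u$ is at least $c_0r$. Hence, for small $r$, expression (12) with $k=y'$ has the sign of $z_u$ whenever $|z_u|>\zeta$. This proves (A3).

*The lower bound on $\rho$.* Let $w_n\ne v_n$ both tend to $w^*$, and put $r_n=\|v_n-w_n\|_\Gamma$. Along a subsequence, $e_n=(v_n-w_n)/r_n$ tends to some $e$ with $\|e\|_\Gamma=1$. By (12), for a suitable constant $b$, the label changes whenever $\gamma_k/r_n<\langle\phi_k,e_n\rangle-br_n$ for some $k$. Both parts of Lemma 9, together with (11), give $\liminf\rho(w_n,v_n)/r_n\ge1$. So, on a small enough neighborhood,
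$$\rho(w,v)\ge\tfrac23\|w-v\|_\Gamma\ge\tfrac13\|w-v\|.\qquad\square$$

## D PROOF OF THEOREM 4

*Case (a).* Suppose that $R(w_i)-R(w^*)\le\epsilon_i$. By (6) and Assumption 1, $\|w^*-w_i\|\le r_i$, so $w^*$ is feasible in step 4. The pair $(w_i,r_i)$ is admissible. Given the past, Theorem 2 shows that, with probability at least $1-\delta/(2I)$,
$$R(w_{i+1})-R(w^*)\le2\eta_ir_i=\epsilon_i/2,$$
and that at most $4(J+1)m_ir_i$ labels are used. Induction and a union bound prove the risk guarantee.

In every round $\epsilon_i>\epsilon$, so $1\le r_i/\epsilon_i\le\kappa$. Substituting in (5) gives
$$(J+1)m_ir_i\lesssim p\kappa^2\mathsf L,\qquad m_i\lesssim p\kappa\mathsf L/\epsilon_i.$$
Summing over the rounds gives the stated counts.

*Case (b).* The standard VC bound gives $R(w_0)-R(w^*)\le\epsilon_0$ with probability at least $1-\delta/2$. This costs $O((V+\log(1/\delta))\log^{2/3}(1/\epsilon))$ labels, which is within the stated bounds for small $\epsilon$.

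As $\epsilon\to0$, we have $\epsilon_0\to0$. By (6) and Assumption 2(c), all predictors with excess risk at most $\epsilon_0$ then converge uniformly to $w^*$. By Lemma 9 and (11), the seminorm (7) converges pointwise to $\frac32\|\cdot\|_\Gamma$. Pointwise convergence of seminorms on $\mathbb R^p$ is uniform on the unit sphere.

So, for small $\epsilon$, the norm (7) lies between $\|\cdot\|_\Gamma$ and $2\|\cdot\|_\Gamma$, all those predictors lie in $O$, and $3\psi(\epsilon_0)\le\bar r$. By Proposition 3(b), the induction of case (a) applies with $K=3$. □

Conditions (A2) and (A3) also give $\rho(w,w^*)\le11\|w-w^*\|$ near $w^*$. The same argument therefore works uniformly when the risk minimizer ranges over a small neighborhood of the point at which Assumption 2 holds. This is the form compared with Proposition 5.

## E PROOFS OF THE LOWER BOUNDS

Both proofs use Fano's inequality in the following form. Identifying a uniform element of a set of size $M$ with probability at least $\frac12$ requires mutual information at least $\frac12\log M-\log2$.

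### E.1 PROOF OF PROPOSITION 5

By comparing volumes, the ball contains a $3Ka\epsilon$-separated set of at least $(r_0/(3Ka\epsilon))^p$ targets. Their pairwise disagreements are at least $3a\epsilon$. The excess risk of any classifier equals its disagreement with the target divided by $a$. So excess risk at most $\epsilon$ identifies the target.

Unlabeled data are independent of the target. Each label has $\chi^2$-divergence $(C-1)/a^2$ from the uniform law, so it carries at most $\log(1+(C-1)/a^2)$ nats given the past. The chain rule and Fano's inequality finish the proof. □

### E.2 PROOF OF THEOREM 6

We first show that $L(\hat w,x)=\lambda\gamma(x)$ when $\hat w\in W$ and $\gamma(x)\le\frac12$. Moving slightly more than $\gamma$ along $\pm\xi$ flips $x$ and stays in $4W$. This gives $L\le\lambda\gamma$.

Conversely, suppose that a displacement $u$ flips $x$. Keep only $u'$ if $x$ is dense, and only the relevant coordinate of $u''$ if $x$ is sparse. This does not increase $\rho$, and the remaining vector has Euclidean length at least $\gamma$. Shrinking it to length $\gamma$ does not increase $\rho$ either. The resulting parameter lies in $4W$, where its disagreement with $\hat w$ is exactly $\lambda\gamma$.

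Given $\xi$, the margin $\gamma$ has density $1$ on $[0,\frac12]$. So, given its scores, a sample with $\gamma\le\frac12$ is dense with probability $\mu$. This remains true given the learner's history, because pool samples are independent and only the scores of unqueried samples have been seen.

Restrict the target to $w''=0$. Labels of sparse samples then carry no information. Neither do labels of samples with $\gamma>\frac12$, since every target in $W$ agrees with $\hat w$ on them. Each query therefore carries at most $\mu\log2$ nats about the target.

From $\mathbb E\omega_1^2=1/p_0$, $\mathbb E\omega_1^4\le3/p_0^2$ and Hölder's inequality, $\mathbb E|\omega_1|\ge(3p_0)^{-1/2}$. Hence $\mu\le\sqrt{3/p_0}$. Also $\mathbb E|\omega_1|\ge1/p_0$, so $\mu\le\frac12$ and $\lambda\ge1/(2p)$.

The ball $|w'|\le\frac14$ contains at least $(\lambda/(12\epsilon))^{p_0}\ge(24p\epsilon)^{-p_0}$ targets with pairwise disagreement at least $3\epsilon$. By Fano's inequality, the number $N$ of queries satisfies
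$$N\sqrt{3/p_0}\,\log2\ \ge\ \frac{p_0}2\log\frac1{24p\epsilon}-\log2.$$
For $\epsilon\le(24p)^{-2}$, this gives $N\gtrsim p^{3/2}\log(1/\epsilon)$. □
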